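\documentclass[preprint,aps]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\J}{\mathcal{J}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\Sp}{{\rm Sp}}
\newcommand{\St}{{\rm Stab}}
\newcommand{\dg}{{\rm diag}}
\newcommand{\fr}{{\rm fr}}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Morse Polynomial and Homology of Frobenius Balls in the Symplectic Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a compact classical group, the squared Frobenius distance to a target in the group is a perfect Morse--Bott function. On $\Sp(2N,\R)$ it is known to have one local minimum and many saddles. This paper asks how much topology those saddles create. The index and nullity of every critical point are computed for every target, and the Morse polynomial of a generic target is shown to be a sum of $q$-rook polynomials. The function is perfect exactly when each singular value of the target that exceeds one is larger than the cube of the preceding one. In general a Frobenius ball can be far more complicated than the group containing it. Its largest possible total Betti number equals, up to a factor $O(N^7)$, the number of involutions among the signed permutations of $N$ letters. This is $N^{N/2}e^{O(N)}$, whereas the total Betti number of the group is $2^N$.
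\end{abstract}

\maketitle

\section{Introduction}

The global structure of a minimization problem is recorded in the shape of its sublevel sets. The absence of traps makes these sets connected, but it says nothing about their higher homology. For least squares problems on compact classical groups, that homology is well understood. Frankel \cite{Frankel} determined the critical submanifolds and their indices, and Dynnikov and Veselov \cite{DV} obtained cell decompositions from the gradient flows. These functions are perfect: every critical submanifold is required by the homology of the group, and no sublevel set carries homology that the group lacks. On $U(N)$, for instance, the total Betti number of a sublevel set never exceeds $2^N$. Related functions on compact groups and Stiefel manifolds are studied in \cite{BGO,MPT}.

Wu, Chakrabarti and Rabitz \cite{WCR} considered the noncompact problem
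\begin{equation}\label{cost}
\J(S)=\|S-W\|^2,\qquad S,W\in\Sp(2N,\R),
\end{equation}
which measures the error of a continuous variable quantum gate. They showed that the critical points are assembled from blocks of three types, and that the target $W$ is the only local minimum. The third type has no compact counterpart. It joins two singular values of $W$, and it can make the number of critical points super-exponential in $N$. They calculated indices for widely spaced singular values in the absence of such blocks. When such blocks are present they proved that the Hessian is indefinite, and they evaluated one example numerically.

Later work has developed optimality conditions \cite{BCC} and algorithms \cite{GSAS}, and has counted complex critical points for targets outside the group \cite{BD}. Xie, Zhu and Tang \cite{XZT} found the smallest Hessian eigenvalue for $2n\times2k$ symplectic matrices with $n\geq2k-1$, a range that excludes the group when $N\geq2$. To our knowledge, neither the remaining indices nor the size of the homology of the sublevel sets has been determined.

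Here we ask how complicated the Frobenius balls
$$\B_E=\{S\in\Sp(2N,\R):\J(S)\leq E\}$$
can be, and for which targets the compact picture survives. Counting saddles does not answer the first question, since homology created at one saddle might be destroyed at the next. We find that it persists long enough to accumulate. For bounded targets with moderately separated singular values, the total Betti number of a single ball is at least an inverse polynomial fraction of the number of all critical points. The compact picture survives exactly when the singular values $1\leq\omega_1\leq\cdots\leq\omega_N$ satisfy $\omega_{i+1}>\omega_i^3$ whenever $\omega_i>1$. Both answers rest on an exact factorization of the Hessian determinants, which also yields the whole Morse polynomial.

Section II collects the background. Section III gives a block form of the critical points, and Section IV computes their indices. Section V treats perfection and the Morse polynomial, and Section VI treats the homology of the balls. Examples and conclusions occupy Sections VII and VIII.

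\section{Preliminaries}

Let
$$J=\begin{pmatrix}0&I_N\\-I_N&0\end{pmatrix},\qquad X^\star=J^TX^TJ.$$
The group $\Sp(2N,\R)$ is defined by $S^\star=S^{-1}$ and its Lie algebra by $Y^\star=-Y$. For the Frobenius inner product, the orthogonal complement of the Lie algebra is $\{X:X^\star=X\}$. We write $K=\Sp(2N,\R)\cap O(2N)\cong U(N)$. Homology is taken modulo 2, and $\beta(\cdot)$ is the sum of the Betti numbers. Three standard facts will be used; the first two can be found in \cite{WCR}.

\begin{property}\label{svd}
Every symplectic $W$ can be written as
$$W=U\,\dg(e^{r_1},\dots,e^{r_N},e^{-r_1},\dots,e^{-r_N})\,V^T$$
with $U,V\in K$ and uniquely determined $0\leq r_1\leq\cdots\leq r_N$.
\end{property}

We call $r_i=\log\omega_i$ the squeezing parameters. The target is \emph{generic} if they are positive and distinct and $r_l\neq3r_i$ for all $i,l$.

\begin{property}\label{stab}
The group $\St(W)=\{(U,V)\in K\times K:UWV^T=W\}$ is isomorphic to $U(n_0)\times\prod_\mu O(n_\mu)$. Here $n_0$ is the multiplicity of zero among the $r_i$, and the $n_\mu$ are the multiplicities of the positive values.
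\end{property}

A function is Morse--Bott if its critical set is a disjoint union of submanifolds whose tangent spaces are the kernels of the Hessian. The function $\J$ is proper, and $\Sp(2N,\R)$ is homotopy equivalent to $U(N)$. The Morse--Bott inequalities \cite{Bott} therefore take the following form.

\begin{property}\label{mb}
If $\J$ is Morse--Bott with finitely many critical submanifolds $C$, whose Poincar\'e polynomials are $\mathcal P_C$, then
$$M(t):=\sum_C t^{{\rm ind}\,C}\,\mathcal P_C(t)=\prod_{i=1}^N(1+t^{2i-1})+(1+t)Q(t),$$
where $Q$ has nonnegative coefficients. Moreover, $\beta(\B_E)\leq M(1)$ for every regular value $E$.
\end{property}

We call $M$ the Morse polynomial. The function is \emph{perfect} if $Q=0$, or equivalently if $M(1)=2^N$.

\section{Block form of the critical points}

The three types of blocks and their critical values are due to \cite{WCR}. We rederive them in coordinates suited to the Hessian, and with an exact count of the points in each orbit. The argument adapts the usual reduction of an idempotent matrix to blocks of size at most two \cite{Dok}.

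Put $G=S^TS$ and $X=S^T(S-W)$. For $Y$ in the Lie algebra,
\begin{equation}\label{taylor}
\J(Se^Y)=\J(S)+2\tr(X^TY)+\h(Y)+O(\|Y\|^3),
\end{equation}
where $\h(Y)=\tr(Y^TGY)+\tr(X^TY^2)$. Thus $S$ is critical if and only if $X^\star=X$, that is,
$$G-G^{-1}=S^TW-(S^TW)^{-1}.$$
In that case $S^TW$ commutes with $G-G^{-1}$. It also commutes with $G$, because $g\mapsto g-g^{-1}$ is injective for $g>0$. Since $G-X=S^TW$ is symplectic, we obtain
\begin{equation}\label{GX}
X^\star=X,\qquad XG=GX,\qquad X^2=(G+G^{-1})X.
\end{equation}

Conversely, let $G$ be positive definite and symplectic, and let $X$ satisfy (\ref{GX}). Then $S=G^{1/2}$ is critical for the symplectic target $G^{-1/2}(G-X)$. The pair $(G,X)$ determines $(S,W)$ up to a common left factor in $K$, and a common right factor conjugates $(G,X)$. It therefore suffices to classify the solutions of (\ref{GX}) under conjugation by $K$.

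We use the relations $GJ=JG^{-1}$, $XJ=JX^T$ and $X^TJ=JX$. Suppose $X\neq0$. These relations show that $X$ is nonzero on an eigenspace of $G$ with eigenvalue $e^{2x}$, $x\geq0$. On this eigenspace $X^2=cX$, where
$$c=2\cosh2x.$$
Choose unit vectors $u,v$ in it with $Xv=\nu u$, $X^Tu=\nu v$ and $\nu>0$. Then $Xu=cu$ and $X^Tv=cv$. Hence $\V={\rm span}(u,v)$ is invariant under $G$, $X$ and $X^T$, and $X|_\V=\nu uv^T$ has trace $c$. Since $JX$ is skew-symmetric, $\nu\,v^TJu=v^TJXv=0$, so $\V\perp J\V$. If $X=0$, take instead for $\V$ an eigenline of $G$ with eigenvalue at least one.

The space $\V\oplus J\V$ and its orthogonal complement are invariant under $G$, $X$, $X^T$ and $J$. By induction, a conjugation by $K$ gives
$$G=\dg(\Theta,\Theta^{-1}),\qquad X=\dg(\Sigma,\Sigma^T).$$
Here $\Theta$ and $\Sigma$ are block diagonal, each block of $\Theta$ is a scalar $e^{2x}$, and the corresponding block of $\Sigma$ is
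$$0\ \ \text{(type I)},\qquad c\ \ \text{(type II)},\qquad
\begin{pmatrix}c&s\\0&0\end{pmatrix},\ s>0\ \ \text{(type III)}.$$
For type III we have $\nu^2=c^2+s^2$, and we write $\nu=2\cosh\eta$ with $\eta>2x$.

On $\V$ the target is $e^{-x}(e^{2x}-\Sigma)$, and on $J\V$ it is the inverse transpose. For type I this matrix is $e^x$, and for type II it is $-e^{-3x}$. For type III its determinant has modulus $e^{-2x}$ and its squared norm is $2e^{-2x}\cosh2\eta$, so its singular values are $e^{-x\pm\eta}$. The blocks therefore use the squeezing parameters as follows.
\begin{enumerate}
\item A block I$(i)$ uses $r_i=x$.
\item A block II$(l)$ uses $r_l=3x$.
\item A block III$(j,k)$, $j<k$, uses $r_j=\eta-x$ and $r_k=\eta+x$. The condition $\eta>2x$ becomes $r_k<3r_j$.
\end{enumerate}
Since $\J=\tr(X^TG^{-1}X)$, their contributions to the critical value are
\begin{equation}\label{values}
0,\qquad 8\cosh^3\frac{2r_l}{3},\qquad 8\cosh(r_k-r_j)\cosh^2\frac{r_j+r_k}{2}.
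\end{equation}

Call a pair $j<k$ \emph{close} if $r_k<3r_j$. A \emph{diagram} is a partition of the multiset of squeezing parameters into close pairs and singletons, with each singleton labelled I or II. By Property \ref{svd}, every diagram is realized for the given target, and two critical points with the same diagram differ by an element of $\St(W)$.

The Appendix shows that the diagram is an invariant of the critical point and computes the isotropy group. For a generic target, $\St(W)=\{\pm1\}^N$ and the isotropy group has one factor $\{\pm1\}$ per block. We have thus obtained the following description.

\begin{lemma}\label{orbits}
The critical set is a finite union of $\St(W)$-orbits, one for each diagram. For a generic target, a diagram with $k$ pairs corresponds to exactly $2^k$ critical points.
\end{lemma}

Let $\n(W)$ be the number of critical points for a generic target. By the lemma,
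\begin{equation}\label{aN}
2^N\leq\n(W)\leq a_N:=\sum_{k=0}^{\lfloor N/2\rfloor}\frac{2^{N-2k}\,N!}{k!\,(N-2k)!},
\end{equation}
with equality on the right when all pairs are close. The numbers $a_N=2,6,20,76,\dots$ count the involutions among signed permutations. The last term of the sum gives $a_N\geq\sqrt{N!}$. Every term is at most $4^NN^{N/2}$, so $a_N=N^{N/2}e^{O(N)}$.

\section{Index and nullity of the Hessian}

As in \cite{WCR}, we divide the tangent vector into four blocks,
$$Y=\begin{pmatrix}C&B\\A&-C^T\end{pmatrix},\qquad A=A^T,\quad B=B^T.$$
Then
\begin{equation}\label{hess}
\h=\tr(C^T\Theta C+C\Theta^{-1}C^T+2\Sigma^TC^2)
+\tr(B\Theta B+A\Theta^{-1}A+2\Sigma^TBA).
\end{equation}
Partition $A$, $B$ and $C$ according to the blocks of $\Sigma$. The form (\ref{hess}) becomes an orthogonal direct sum of forms attached to single blocks and to unordered pairs of blocks.

Consider two blocks $b,b'$. From now on $x,c,\nu,\eta,\Sigma$ refer to the first block, and primed symbols to the second. They contribute two forms of the shape
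\begin{equation}\label{pair}
\alpha_1\|y\|^2+\alpha_2\|z\|^2+2\langle z,\mathcal Ly\rangle .
\end{equation}
In the first, $y=C_{bb'}$ and $z=C_{b'b}^T$, with
$$\alpha_1=e^{2x}+e^{-2x'},\qquad \alpha_2=e^{-2x}+e^{2x'},\qquad \mathcal Ly=\Sigma^Ty+y\Sigma'^T.$$
In the second, $y=B_{bb'}$ and $z=A_{bb'}$, with
$$\alpha_1=e^{2x}+e^{2x'},\qquad \alpha_2=e^{-2x}+e^{-2x'},\qquad \mathcal Ly=\Sigma^Ty+y\Sigma'.$$
The value of $\sqrt{\alpha_1\alpha_2}$ is $\kappa_+$ for the first form and $\kappa_-$ for the second, where
\begin{equation}\label{kappa}
\kappa_\pm=2\cosh(x\pm x'),\qquad c+c'=\kappa_+\kappa_-,\qquad cc'=\kappa_+^2+\kappa_-^2-4.
\end{equation}
In particular $c+c'\geq2\kappa_\pm$.

A type III block $\nu uv^T$ is conjugate to its transpose by the reflection $F$ that exchanges $u$ and $v$. In both forms, therefore, $\mathcal L$ has the singular values of
$$L=\Sigma\otimes I+I\otimes\Sigma'.$$
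The singular value decomposition splits (\ref{pair}) into forms in two variables. Its index is the number of singular values of $L$ larger than $\kappa_\pm$, its nullity is the number equal to $\kappa_\pm$, and its determinant is $\det(\kappa_\pm^2-L^TL)$. We now go through the cases. Each comparison below remains valid with equalities in place of the strict inequalities.

(1) For two blocks of type I, $L=0$ and both forms are positive definite.

(2) For two blocks of type II, $L=c+c'\geq2\kappa_\pm$. Both forms are nondegenerate of index one.

(3) For I$(i)$ and II$(l)$, $L=2\cosh2x'$. This exceeds $\kappa_\pm$ when $|x\pm x'|<2x'$. The two conditions are $3r_i<r_l$ and $r_i<r_l$.

(4) For I$(i)$ and III$(j,k)$, the singular values are $0$ and $2\cosh\eta'$. The latter exceeds $\kappa_\pm$ when $|r_i\pm x'|<\eta'$. The two conditions are $r_i<r_j$ and $r_i<r_k$.

(5) For II$(l)$ and III$(j,k)$, $L=c+\Sigma'$. Its determinant and norm show that the singular values satisfy
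$$\sigma_1\sigma_2=c(c+c'),\qquad \sigma_1-\sigma_2=\nu'.$$
Since $c+c'$ is an eigenvalue, $\sigma_1\geq c+c'\geq2\kappa_\pm$. By (\ref{kappa}),
\begin{align}
(\sigma_2-\kappa_\pm)(\sigma_1+\kappa_\pm)&=\kappa_\pm(c\kappa_\mp-\kappa_\pm-\nu')\nonumber\\
&=2\kappa_\pm\left[\cosh(3x\mp x')-\cosh\eta'\right].\label{f23}
\end{align}
As $3x=r_l$, the two conditions for $\sigma_2>\kappa_\pm$ are $r_l>r_k$ and $r_l>r_j$.

(6) For III$(j,k)$ and III$(j',k')$, the matrix
$$(F\otimes F')L=\nu\,vv^T\otimes F'+\nu'\,F\otimes v'v'^T$$
is symmetric, so the moduli of its eigenvalues are the singular values of $L$. In the basis $(v,v^\perp)$,
$$F=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad \nu\cos\theta=c.$$
The vector $v^\perp\otimes v'^\perp$ lies in the kernel, and on its complement the matrix is
$$\begin{pmatrix}
\nu\cos\theta'+\nu'\cos\theta&\nu\sin\theta'&\nu'\sin\theta\\
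\nu\sin\theta'&-\nu\cos\theta'&0\\
\nu'\sin\theta&0&-\nu'\cos\theta
\end{pmatrix}.$$
Its trace is zero, its squared norm is $2(\nu^2+\nu'^2+cc')$, and its determinant is $\nu\nu'(c+c')$. The characteristic polynomial is therefore
\begin{equation}\label{cubic}
p(\lambda)=\lambda^3-(\nu^2+\nu'^2+cc')\lambda-\nu\nu'(c+c'),
\end{equation}
with roots $\lambda_1\leq\lambda_2<0<\lambda_3=|\lambda_1|+|\lambda_2|$. We have
$$3\kappa_\pm^2\leq\tfrac34(c+c')^2\leq c^2+c'^2+cc'<\nu^2+\nu'^2+cc',$$
so $p'(-\kappa_\pm)<0$. This forces $\lambda_1<-\kappa_\pm$, and hence $\lambda_3>\kappa_\pm$. Two singular values thus always exceed $\kappa_\pm$, and the third does so exactly when $p(-\kappa_\pm)<0$. By (\ref{kappa}) this value factors:
\begin{align}
p(-\kappa_\pm)&=\kappa_\pm\left(\kappa_\mp^2-\nu\nu'\kappa_\mp+\nu^2+\nu'^2-4\right)\nonumber\\
&=\kappa_\pm\left[\kappa_\mp-2\cosh(\eta+\eta')\right]\left[\kappa_\mp-2\cosh(\eta-\eta')\right].\label{f33}
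\end{align}
The first bracket is negative, because $\eta+\eta'-x-x'=r_j+r_{j'}>0$. The second has the sign of $(x\mp x')^2-(\eta-\eta')^2$. For the two choices of sign, this quantity is
$$(r_k-r_{k'})(r_{j'}-r_j)\qquad\text{and}\qquad(r_k-r_{j'})(r_{k'}-r_j).$$

It remains to treat single blocks. Type I gives a positive definite form. Type II gives
$$3cC^2+e^{2x}B^2+e^{-2x}A^2+2cAB,$$
which is nondegenerate of index one since $c\geq2$.

For type III, the part containing $C$ is
\begin{equation}\label{selfC}
3cC_{11}^2+cC_{22}^2+c(C_{12}+C_{21})^2+2sC_{12}(C_{11}+C_{22}).
\end{equation}
Completing squares leaves three positive squares and the term $-4s^2C_{12}^2/(3c)$, so the index is one.

The part containing $A$ and $B$ has the shape (\ref{pair}) with $\alpha_1\alpha_2=1$. The operator is now $L/2$, with $\Sigma'=\Sigma$, restricted to symmetric tensors. In this case (\ref{cubic}) becomes
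\begin{equation}\label{selfAB}
p(\lambda)=(\lambda+c)(\lambda^2-c\lambda-2\nu^2).
\end{equation}
The root $-c$ belongs to the antisymmetric tensor, on which $L=c$ and $F\otimes F=-1$. The quadratic factor is at most $-2s^2$ on $[-c,c]$, so both its roots have modulus larger than $2$. This part is nondegenerate of index two. Adding the contributions proves the following theorem.

\begin{theorem}\label{index}
Let $W$ be any symplectic target. The index of a critical point is the sum of $0$, $1$ or $3$ for each block of type I, II or III respectively, and of a contribution from each unordered pair of blocks. A pair contributes its base value in the table below plus the number of its test quantities that are positive. The nullity is the total number of test quantities that vanish.
\end{theorem}

\begin{center}
\begin{tabular}{l|c|l}
\hline
pair of blocks&~base~&~test quantities\\ \hline
I, I&0&~none\\
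II, II&2&~none\\
I$(i)$, II$(l)$&0&~$r_l-r_i$,\quad $r_l-3r_i$\\
I$(i)$, III$(j,k)$&0&~$r_j-r_i$,\quad $r_k-r_i$\\
II$(l)$, III$(j,k)$&2&~$r_l-r_j$,\quad $r_l-r_k$\\
III$(j,k)$, III$(j',k')$~&4&~$(r_k-r_{j'})(r_{k'}-r_j)$,\quad $(r_k-r_{k'})(r_{j'}-r_j)$\\ \hline
\end{tabular}
\end{center}

If the target is generic and the pairs are drawn as arcs, two arcs contribute $4$, $5$ or $6$ according as they are disjoint, crossing or nested.

\section{Perfection and the Morse polynomial}

Comparing the nullities with the dimensions of the orbits decides when the compact picture survives.

\begin{theorem}\label{perfect}
The function $\J$ is Morse--Bott if and only if there are no $i,l$ with $\omega_l=\omega_i^3>1$. It is a perfect Morse--Bott function if and only if
\begin{equation}\label{cube}
\omega_{i+1}>\omega_i^3\quad\text{for every $i<N$ with $\omega_i>1$.}
\end{equation}
\end{theorem}

{\bf Proof:} The Appendix shows that the dimension of a critical orbit is the number of vanishing test quantities, excluding those of the form $r_l-3r_i$ with $r_i>0$. If $r_l=3r_i>0$, some diagram contains both I$(i)$ and II$(l)$. The first assertion now follows from Theorem \ref{index}.

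Suppose $\J$ is Morse--Bott. By Property \ref{stab} and the Appendix, an orbit without pairs is a product of Grassmannians
$${\rm Gr}(q_0,\mathbb C^{n_0})\times\prod_\mu{\rm Gr}(q_\mu,\R^{n_\mu}),$$
where the $q$'s count the blocks of type II. Its total Betti number modulo 2 is $\binom{n_0}{q_0}\prod_\mu\binom{n_\mu}{q_\mu}$. These numbers add up to $2^N$. Hence $M(1)=2^N$ exactly when there is no other orbit, that is, when no pair is close. Together with the first assertion, this is (\ref{cube}). $\square$

For a generic target, the indices can be organized by rook placements. For $T\subseteq\{1,\dots,N\}$, define the board
$$D_T=\{(i,l):\ i\notin T,\ l\in T,\ r_i<r_l<3r_i\}.$$
A \emph{placement} is a subset $P\subseteq D_T$ with at most one cell in each row and each column. A rook at $(j,k)$ covers the cells $(j,l)$ with $l\geq k$ and the cells $(i,k)$ with $i\leq j$. Let $\fr(P)$ be the number of cells of $D_T$ that no rook covers. This is the statistic of Garsia and Remmel \cite{GR}, applied to a skew Ferrers board.

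Diagrams correspond bijectively to pairs $(T,P)$. The set $T$ consists of the type II indices and the larger index of each pair, and $P$ is the set of pairs.

\begin{theorem}\label{rook}
For a generic target, the $2^{|P|}$ critical points with diagram $(T,P)$ have index $\sum_{l\in T}(2l-1)-\fr(P)$. Consequently,
\begin{equation}\label{morse}
M(t)=\sum_{T\subseteq\{1,\dots,N\}}t^{\sum_{l\in T}(2l-1)}\sum_{P}2^{|P|}\,t^{-\fr(P)},
\end{equation}
where $P$ runs over the placements on $D_T$.
\end{theorem}

{\bf Proof:} Put $m=|T|$. Call $(i,l)$ an inversion if $i<l$, $i\notin T$ and $l\in T$. There are $\sum_{l\in T}l-m(m+1)/2$ inversions. Give an inversion weight $1$ if it is close and uncovered, and weight $2$ otherwise. The assertion is then that the index equals $m^2$ plus the total weight.

Distribute $m^2$ by giving $1$ to each block of type II or III, and $2$ to each pair of such blocks. A block III$(j,k)$ contains the covered inversion $(j,k)$, which brings its total to $3$. We compare the remaining inversions with the table.

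The blocks I$(i)$ and II$(l)$ produce an inversion when $i<l$. It is uncovered, so its weight is $2$ exactly when $r_l>3r_i$.

The blocks I$(i)$ and III$(j,k)$ produce the inversion $(i,k)$ when $i<k$. It is covered if $i<j$, and it is close and uncovered if $j<i<k$. In the same way, II$(l)$ and III$(j,k)$ produce $(j,l)$, of weight $2$ if $l>k$ and of weight $1$ if $j<l<k$.

Finally, take III$(j,k)$ and III$(j',k')$ with $j<j'$. The inversion $(j,k')$ is always covered. The cell $(j',k)$ is not an inversion if the arcs are disjoint. It is close and uncovered if they cross, and it is covered if they are nested. The totals are $4$, $5$ and $6$. Every case agrees with Theorem \ref{index}. $\square$

When all boards are empty, (\ref{morse}) reduces to the Poincar\'e polynomial of $U(N)$. The formula also admits an independent check. Visit the cells of $D_T$ in order of increasing $l-i$, and put a rook on each cell not yet covered with probability $1-q$. This proves the polynomial identity
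$$\sum_P(1-q)^{|P|}q^{\fr(P)}=1,$$
which is known for Ferrers boards \cite{Hag}. At $q=-1$ it gives $M(-1)=0$, the Euler characteristic of the group.

Although there may be super-exponentially many saddles, few of them have small index.

\begin{corollary}
For a generic target, at most $(d^2+1)^{\sqrt d}$ critical points have index at most $d$, whatever the value of $N$. Exactly one has index one.
\end{corollary}

{\bf Proof:} Let $T\neq\emptyset$ and $l=\max T$. There are $l-m$ inversions ending at $l$, so the index is at least $m^2+l-m\geq\max(m^2,l)$. A point of index at most $d$ therefore has at most $\sqrt d$ blocks of type II or III, all within the first $d$ parameters. Counting each pair twice, there are $d+2\binom d2=d^2$ choices for such a block. Index one occurs exactly for $T=\{1\}$. $\square$

\section{Homology of the Frobenius balls}

When $\J$ is not perfect, the excess homology eventually disappears as $E$ grows. To see how much of it is present at one level, we bound from below the change of $\J$ along a gradient trajectory joining two critical points. The use of such a bound to force long-lived homology is familiar from barcode estimates in Floer theory \cite{CGG}. Here it is supplied by the factorizations of Section IV.

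\begin{theorem}\label{balls}
(a) For every target and every regular value $E$, $\beta(\B_E)\leq a_N$.

(b) For each $R\geq1$ there is a constant $\gamma_R>0$ with the following property. Let $0<\delta\leq1$, and suppose that
$$R^{-1}\leq r_i\leq R,\qquad |r_l-r_i|\geq\delta,\qquad |r_l-3r_i|\geq\delta\qquad(i\neq l).$$
Then, with $E$ running over the regular values,
\begin{equation}\label{main}
\gamma_R\,\frac{\delta^6}{N}\,\n(W)\ \leq\ \max_E\beta(\B_E)\ \leq\ \n(W).
\end{equation}

(c) The maximum of $\beta(\B_E)$ over all targets and regular values lies between $\gamma_2\,a_N/N^7$ and $a_N$.
\end{theorem}

{\bf Proof:} For generic targets, the upper bounds follow from Property \ref{mb} and (\ref{aN}). A regular sublevel set keeps its diffeomorphism type under a small change of $W$, and generic targets are dense. This proves (a). Part (c) follows from (b) with $r_i=1+i/N$, $R=2$ and $\delta=1/N$, since all pairs are then close. It remains to prove the lower bound in (\ref{main}). All implied constants below depend only on $R$.

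We first bound the Hessian at a critical point $S$ away from degeneracy. Each summand of (\ref{hess}) has at most eight variables and bounded coefficients. Its determinant can be estimated with the inequality $|\cosh a-\cosh b|\geq|a^2-b^2|/2$.
\begin{itemize}
\item In cases (1) and (2), and for single blocks of type I or II, the modulus of the determinant is $\gtrsim1$.
\item In cases (3), (4) and (5) it is $\gtrsim\delta$, by the listed singular values and (\ref{f23}).
\item In case (6) it is $\kappa_\pm^2|p(\kappa_\pm)p(-\kappa_\pm)|$. Here $|p(\kappa_\pm)|=\kappa_\pm(\kappa_\mp^2+\nu\nu'\kappa_\mp+\nu^2+\nu'^2-4)\gtrsim1$. The two brackets in (\ref{f33}) have moduli $\gtrsim1$ and $\gtrsim\delta^2$.
\item For a single block of type III, (\ref{selfC}) and (\ref{selfAB}) give moduli $\gtrsim s^2$. Moreover $s^2=4(\cosh^2\eta-\cosh^22x)\gtrsim\delta$, because $\eta-2x=(3r_j-r_k)/2$.
\end{itemize}
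The sum is orthogonal, so every eigenvalue of $\h$ has modulus $\gtrsim\delta^2$, uniformly in $N$.

Next consider
$$f(Y)=\J(Se^Y)=\tr(e^{Y^T}Ge^Y)-2\tr(W^TSe^Y)+\|W\|^2.$$
The operator norms of $S$ and $W$ are at most $e^R$. The trace of a product is bounded by the Frobenius norms of two of its factors times the operator norms of the others. Expanding the exponentials, we see that the third derivative of $f$ is bounded on $\|Y\|\leq1$, independently of $N$. Hence there are $\mu,\rho\gtrsim\delta^2$, the same for all critical points, such that
$$\|\nabla f(Y)\|\geq\mu\|Y\|\qquad\text{for }\|Y\|\leq\rho.$$
We may take $\mu\leq1$ and $\rho\leq1/10$.

Give the group the left-invariant metric defined by the Frobenius norm. The chart $Y\mapsto Se^Y$ is injective on $\|Y\|\leq\rho$. It changes lengths there by a factor of at most two, since $\|{\rm ad}\,Y\|\leq2\|Y\|$. This neighborhood contains no other critical point. A gradient trajectory joining $S$ to another critical point must therefore cross the shell $\rho/2\leq\|Y\|\leq\rho$. The crossing has length at least $\rho/4$, and the gradient along it has norm at least $\mu\rho/4$. The two critical values thus differ by at least
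$$\epsilon=\mu\rho^2/16\gtrsim\delta^6.$$

By (\ref{values}), all critical values lie in an interval of length $O(N)$. Cover it by $O(N/\epsilon)$ intervals of length less than $\epsilon$ whose endpoints are regular values. One of these intervals, say $[E',E]$, contains the values of $n\gtrsim\epsilon\,\n(W)/N$ critical points.

No gradient trajectory joins two of these points. The flow on the compact slab $E'\leq\J\leq E$ is therefore Morse--Smale, and its Morse complex has zero differential. This complex computes $H_*(\B_E,\B_{E'})$ \cite{Schwarz}, which consequently has dimension $n$. The exact sequence of the pair gives $\beta(\B_E)+\beta(\B_{E'})\geq n$, and one of the two balls satisfies (\ref{main}). $\square$

The super-exponential growth is not confined to special targets. Divide $[R^{-1},R]$ into $g=g(R)$ intervals, each with ratio of endpoints less than three. If they contain $N_1,\dots,N_g$ of the parameters, then
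$$\n(W)\geq\prod_i a_{N_i}\geq\prod_i\sqrt{N_i!}\geq\sqrt{N!/g^N}.$$
For fixed $R$, every target in Theorem \ref{balls}(b) with $\delta\geq e^{-O(N)}$ therefore has a ball of total Betti number $N^{N/2}e^{O(N)}$.

\section{Examples}

For $N=2$ and $r_2>3r_1>0$, there are four critical points and $M(t)=1+t+t^3+t^4$. As $r_2$ decreases through $3r_1$, the saddle of index three becomes a saddle of index two and emits two saddles of index three. For $r_1<r_2<3r_1$,
\begin{equation}\label{two}
M(t)=1+t+t^2+2t^3+t^4=(1+t)(1+t^3)+(1+t)t^2.
\end{equation}

The SUM gate treated in \cite{WCR} has $\omega_1=\omega_2=(1+\sqrt5)/2$. Theorem \ref{index}, equation (\ref{values}) and the Appendix give the following data.

\begin{center}
\begin{tabular}{c|c|c|c|c}
\hline
~diagram~&~critical value~&~index~&~nullity~&~orbit~\\ \hline
I, I&0&0&0&one point\\
I, II&9.311&1&1&circle\\
III&10&3&0&two points\\
II, II&18.623&4&0&one point\\ \hline
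\end{tabular}
\end{center}

The values and indices agree with those in \cite{WCR}, including the one found there numerically. That paper takes all orbits to be connected, but the type III orbit consists of the two points $\pm\dg(1,-1,1,-1)$. With both points counted, the Morse polynomial is again (\ref{two}). Between the levels of the circle and of these two points, the ball has Poincar\'e polynomial $1+t+t^2$. It thus carries a two-dimensional class, although the group has none.

For $N=3$ and a generic target with all pairs close, (\ref{morse}) gives
$$M(t)=1+t+t^2+3t^3+3t^4+3t^5+3t^6+2t^7+2t^8+t^9.$$
There are $20$ critical points, and $Q(t)=t^2+t^3+\cdots+t^7$.

\section{Conclusion}

We have determined the index and nullity of every critical point of the Frobenius distance to a symplectic target. The function is perfect exactly under the cube law (\ref{cube}). For a generic target, its departure from perfection is counted by rook placements on boards of close singular values.

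The landscape is simple in low degrees, since the number of saddles of bounded index is bounded independently of $N$. Its total topology is much larger. A single ball can have total Betti number $N^{N/2}e^{O(N)}$, even though every ball is connected and the group has total Betti number $2^N$. We have not determined the individual Betti numbers of a general ball, which depend on the differential of the Morse complex, and the factor $N^7$ in Theorem \ref{balls} is not claimed to be optimal.

\appendix
\section{Isotropy groups and dimensions of the critical orbits}

The isotropy group of a critical point in $\St(W)$ is isomorphic to the group of $V\in K$ that commute with $G$ and $X$. Such a $V$ also commutes with $X^T$ and $J$.

Consider a block that occurs $h$ times in the form of Section III. Within the eigenspace $G=e^{2x}$, let $\mathcal U$ be $\ker X\cap\ker X^T$ for type I, and the eigenspace $XX^T=\nu^2$ for types II and III, where $\nu=c$ for type II. If $x>0$, then $\mathcal U$ has dimension $h$, with one basis vector from each copy of the block. If $x=0$, it has dimension $2h$. It then carries an orthogonal complex structure, namely $J$ for type I and $\nu^{-1}JX^T$ otherwise; the latter sends $u$ to $Jv$ and $Jv$ to $-u$. In particular the multiplicities $h$, and hence the diagram, are invariants of $(G,X)$.

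The matrix $V$ preserves each $\mathcal U$ together with its complex structure. Applying $X^T$ and $J$ to these spaces generates $\R^{2N}$, so $V$ is determined by its restrictions to them. Conversely, any orthonormal basis of $\mathcal U$, or any unitary basis when $x=0$, can be used in the construction of Section III and produces the same block form. The isotropy group is therefore a product over the distinct blocks, with factor $O(h)$ if $x>0$ and $U(h)$ if $x=0$.

We now subtract dimensions. By Property \ref{stab}, $\dim\St(W)$ receives $1$ from each zero parameter, $2$ from each pair of zero parameters, and $1$ from each pair of equal positive parameters. The dimension of the isotropy group receives $1$ from each block with $x=0$. It also receives $2$ or $1$ from each pair of equal blocks, according as $x=0$ or $x>0$. The contributions internal to one block cancel. A pair of blocks contributes to the dimension of the orbit as follows.
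\begin{itemize}
\item The pairs (I, I) and (II, II) contribute $0$.
\item The pair I$(i)$, II$(l)$ contributes $1$ if $r_i=r_l>0$, $2$ if $r_i=r_l=0$, and $0$ otherwise.
\item A singleton and a block of type III contribute the number of coincidences between their parameters.
\item Two unequal blocks of type III also contribute the number of coincidences between their parameters. This number is $2$ only when three of the four parameters agree, and then both test quantities vanish.
\item Two equal blocks of type III contribute $2-1=1$ if $r_j<r_k$, and $4-2=2$ if $r_j=r_k$.
\end{itemize}
In each case this is the number of vanishing test quantities in Theorem \ref{index}, except that a quantity $r_l-3r_i=0$ with $r_i>0$ is not counted.

\end{document}
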